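\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\hyper}{\mathcal{H}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\mtw}{\operatorname{mtw}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\puregg}{\textup{PURE-GG}}
\newcommand{\ppuregg}{\textup{p-PURE-GG}}
\newcommand{\purechg}{\textup{PURE-CHG}}
\newcommand{\ppurechg}{\textup{p-PURE-CHG}}
\newcommand{\HOM}{\textup{HOM}}
\newcommand{\pHOM}{\textup{p-HOM}}
\newcommand{\assume}{\textup{FPT}\neq\textup{W[1]}}

\title{Pure Nash Equilibria: A Short Proof of the\\
Jiang--Safari Characterization for Bounded-Arity Games}
\author{Claude}
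\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of deciding whether a colored hypergraphical game has a pure Nash equilibrium. Assuming $\assume$, Jiang and Safari showed that a recursively enumerable class of game hypergraphs of bounded arity is tractable exactly when, after sinks are repeatedly deleted, it has bounded treewidth modulo homomorphic equivalence. We give a short proof of this theorem in full. As in the original proof, the one outside ingredient is Grohe's theorem on homomorphism problems. The hardness reduction, originally analyzed through strongly connected components and the cycles inside them, is now verified by one application of the pigeonhole principle and one choice of a maximum. We also derive the corresponding characterization for graphical games of bounded in-degree, under the same assumptions.
\end{abstract}

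\section{Introduction}

In a large multi-agent system, each agent typically interacts with only a few others. The \emph{graphical games} of Kearns \emph{et al.}~\cite{KLS} take advantage of this: a graph records who affects whom, and each player's payoffs are stored in a table indexed by the actions in her neighborhood. A basic question about such a game is whether it has a pure-strategy Nash equilibrium (PSNE).

Gottlob \emph{et al.}~\cite{GGS} showed that this question is NP-complete even for small neighborhoods, and that it is solvable in polynomial time when the hypertree width is bounded. Daskalakis and Papadimitriou~\cite{DP} obtained algorithms for small treewidth by way of Markov random fields. More recently, Lampis and Lu~\cite{LL} studied how the running time depends on the width and the degree.

Which classes of graphs, then, make the problem easy? Jiang and Safari~\cite{JS} answered this for bounded neighborhoods. They worked in the more general model of \emph{colored hypergraphical games}, in which players of one color share one utility function. Assuming $\assume$, a recursively enumerable class of bounded arity is tractable if and only if its \emph{reduced} hypergraphs, obtained by repeatedly deleting players who affect nobody else, have bounded treewidth modulo homomorphic equivalence.

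Their proof transfers Grohe's classification of homomorphism problems~\cite{Grohe} to games. The difficult direction is hardness. Given a homomorphism instance, one must build a game on a \emph{prescribed} hypergraph, and may choose only one utility function per color. Jiang and Safari add ``failure actions'', which a player must use when her constraint cannot be met, and then argue that no equilibrium contains a failure. They treat single cycles and strongly connected digraphs first. For the general case they use $2n+1$ failure actions, where $n$ is the number of players, arranged as a cycle with a tail. The analysis orders the strongly connected components, separates singleton components from the others, locates the first nontrivial component that fails, and finds a cycle of ``active'' arcs inside it. That argument is presented as a sketch, and we know of no later proof.

We show that none of this structure theory is needed. The failure actions are $1,\dots,n+1$, and a player who sees a failure answers with the successor of the largest one she sees. The analysis has two steps.
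\begin{enumerate}
\item The failure actions in use have no gaps: if $k\ge2$ is played, so is $k-1$. With only $n$ players, nobody plays $n+1$.
\item In a reduced hypergraph, whoever plays the largest failure action is seen by another player, who must then play a larger one. So nobody fails.
\end{enumerate}
This one argument covers all hypergraphs and all colorings. It replaces the hardness arguments of \cite[Sections 3.4, 3.5 and Appendix B]{JS}.

The framework remains that of Jiang and Safari. Deleting sinks, using failure actions and appealing to Grohe's theorem are their ideas. So is the rule ``maximum plus one'', which they apply with a plain cyclic counter only to strongly connected digraphs \cite[Lemma 22]{JS}. The encoding of equilibria by constraints goes back to~\cite{GGS}. Our contribution is the two-step analysis above, which shows that the plain counter already works in general. We use no result of~\cite{JS}: every statement about games that we need is proved here.

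\section{Preliminaries}

\subsection{Graphical Games}

A \emph{graphical game} is played on a loopless digraph $D$ whose vertices are the players. We call $u$ a \emph{neighbor} of $v$ if $(u,v)$ is an arc. Each player has a finite nonempty set of actions, and a table giving her utility as a function of her own action and those of her neighbors.

\subsection{Colored Hypergraphical Games}

A \emph{colored hypergraph} $H$ is a finite relational structure. It has a vertex set $V(H)$ and finitely many \emph{colors}. Each color $c$ has a positive arity and a set $E_c(H)$ of vertex tuples of that length, the \emph{$c$-edges}. For any other color we put $E_c(H)=\emptyset$. A class has \emph{bounded arity} if one constant bounds the arities of all its colors.

Let $\Sigma$ be the class of colored hypergraphs in which every vertex $v$ is the first entry of exactly one colored edge $e_v=(v,v_1,\dots,v_r)$. Here $r\ge0$, and $v_1,\dots,v_r$ are vertices other than $v$, called its \emph{neighbors}.\footnote{That a player is not her own neighbor is implicit in~\cite{JS}, where best responses are computed by varying the first entry of an edge alone.} The colors of a member of $\Sigma$ are those that appear on its edges.

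\begin{definition}[\cite{JS}]
A \emph{colored hypergraphical game} on $G\in\Sigma$ consists of a finite nonempty action set $A$ and, for each color $c$ of arity $r+1$, a table $U_c\colon A^{r+1}\to\mathbb{Q}$. The players are the vertices of $G$. Under a profile $s\colon V(G)\to A$, a player $v$ whose edge has color $c$ receives $U_c(s(e_v))$, where $s$ is applied entrywise.
\end{definition}

\subsection{Best Response and Pure Nash Equilibrium}

An action is a \emph{best response} if it maximizes the player's utility when the actions of her neighbors are held fixed. A best response always exists. A profile is a PSNE if every player's action is a best response.

$\purechg(\C,-)$ asks whether a given game on a hypergraph in $\C\subseteq\Sigma$ has a PSNE. For a class $\C$ of digraphs, $\puregg(\C,-)$ asks the same about graphical games. Here and below, an algorithm need only handle inputs whose hypergraph or digraph does belong to the class.

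\subsection{Treewidth}

A \emph{tree decomposition} of a graph assigns a set of vertices, or \emph{bag}, to each node of a tree. The ends of each edge must share a bag, and the bags containing any one vertex must form a nonempty subtree. The \emph{treewidth} $\tw$ is the least $k\ge0$ for which there is a decomposition whose bags have at most $k+1$ vertices. For a digraph we ignore directions. For a colored hypergraph we use its \emph{primal graph}, which joins two distinct vertices when they occur in a common edge.

\subsection{Homomorphism}

A \emph{homomorphism} from $G$ to $H$ is a map $V(G)\to V(H)$ that sends $c$-edges to $c$-edges for every color $c$. We write $G\to H$ if there is one. We call $G$ and $H$ \emph{homomorphically equivalent} if $G\to H$ and $H\to G$. The \emph{modulo-treewidth} $\mtw(G)$ is the least treewidth of a colored hypergraph homomorphically equivalent to $G$.\footnote{We let a tuple carry several colors, as in Grohe's setting, while~\cite{JS} assigns one color to each tuple. This affects neither $\Sigma$ nor $\mtw$, because the minimum is attained by the core of $G$, which is a substructure of $G$~\cite{Grohe}.} The problem $\HOM(\C,-)$ asks, given $G\in\C$ and an arbitrary $H$, whether $G\to H$.

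\subsection{Parameterized Complexity Theory}

The prefix ``p-'' indicates that a problem is parameterized by the size $\|G\|$ of the encoding of $G$, the left-hand hypergraph or the graph of the game. The problem is \emph{fixed-parameter tractable} if it can be solved on inputs of size $N$ in time $f(\|G\|)\,N^{O(1)}$ for some computable $f$, which we may take to be nondecreasing. See~\cite{FG} for the standard conjecture $\assume$.

\subsection{Complexity of Homomorphism Problems}

Like~\cite{JS}, we take the following theorem as given. Its algorithmic part is due to Dalmau \emph{et al.}~\cite{DKV}.

\begin{theorem}[Grohe~\cite{Grohe}]\label{thm:grohe}
Suppose that $\assume$, and let $\C$ be a recursively enumerable class of colored hypergraphs of bounded arity. If $\mtw$ is bounded on $\C$, then $\HOM(\C,-)$ is solvable in polynomial time. Otherwise $\pHOM(\C,-)$ is not fixed-parameter tractable.
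\end{theorem}

\section{Main Result}

\subsection{Digraphs with sinks}

A \emph{sink} of a digraph, or of a hypergraph in $\Sigma$, is a vertex that is nobody's neighbor. Deleting a sink $v$ and its edge $e_v$ from a member of $\Sigma$ leaves a member of $\Sigma$.

\begin{definition}
The \emph{reduced} hypergraph or digraph $\red(G)$ is what remains of $G$ after sinks are deleted one at a time until there are none.
\end{definition}

The order of deletion is irrelevant: what survives is the largest set of vertices each of which is a neighbor of another vertex in the set. Note that $\red(G)$ is computable in polynomial time, has no sinks, and contains all the neighbors of its vertices. It may be empty.

\subsection{Main Theorems}

\begin{theorem}[Jiang and Safari {\cite[Theorem 14]{JS}}]\label{thm:main}
Suppose that $\assume$, and let $\C\subseteq\Sigma$ be recursively enumerable and of bounded arity. Then these conditions are equivalent:
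\begin{enumerate}
\item $\purechg(\C,-)$ has a polynomial-time algorithm;
\item $\ppurechg(\C,-)$ has a fixed-parameter algorithm;
\item there is a constant $k$ with $\mtw(\red(G))\le k$ for all $G\in\C$.
\end{enumerate}
\end{theorem}

Clearly $1\Rightarrow2$. We prove $3\Rightarrow1$ in Section~\ref{sec:easy} and $2\Rightarrow3$ in Section~\ref{sec:hard}. Giving every player her own color yields the result for graphical games; the routine details are in Appendix~\ref{sec:gg}.

\begin{corollary}[{\cite[Corollary 17]{JS}}]\label{cor:gg}
Suppose that $\assume$, and let $\C$ be a recursively enumerable class of loopless digraphs of bounded in-degree. Then $\puregg(\C,-)$ has a polynomial-time algorithm if and only if $\ppuregg(\C,-)$ has a fixed-parameter algorithm, if and only if $\tw(\red(D))$ is bounded over $D\in\C$.
\end{corollary}

An undirected graph is a digraph with arcs in both directions, and reducing it deletes only isolated vertices. So for undirected graphs the last condition is simply bounded treewidth.

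\subsection{Proof of Tractability Result}\label{sec:easy}

For a game $\Gamma$ with action set $A$, let $B(\Gamma)$ be the colored hypergraph on $A$ whose $c$-edges are the tuples $(a,a_1,\dots,a_r)$ such that $a$ maximizes $U_c(\,\cdot\,,a_1,\dots,a_r)$.

\begin{lemma}\label{lem:easy}
A game $\Gamma$ on $G\in\Sigma$ has a PSNE if and only if $\red(G)\to B(\Gamma)$.
\end{lemma}

\begin{proof}
By definition, the PSNEs are the homomorphisms from $G$ to $B(\Gamma)$, and any of these restricts to $\red(G)$. Conversely, take a homomorphism from $\red(G)$ to $B(\Gamma)$, and restore the deleted vertices in reverse order. When $v$ is restored, all its neighbors already have actions, so we can give $v$ a best response to them. The result is a homomorphism from $G$ to $B(\Gamma)$.
\end{proof}

\begin{proof}[Proof of $3\Rightarrow1$]
Compute $\red(G)$ and $B(\Gamma)$ in polynomial time, and test whether $\red(G)\to B(\Gamma)$ by applying Theorem~\ref{thm:grohe} to the class $\{\red(G):G\in\C\}$.
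\end{proof}

\subsection{Hardness for colored hypergraphical games}\label{sec:hard}

If every positive integer were available as a failure action, we could ask each player to exceed the largest failure she sees. Without sinks there could then be no largest failure, and hence none at all. The next lemma shows that the counter can be cut off at $n+1$, because $n$ players cannot count that high.

\begin{lemma}\label{lem:hard}
For every $G\in\Sigma$ and every colored hypergraph $H$, there is a game $\Gamma$ on $G$ that has a PSNE if and only if $\red(G)\to H$. For $G$ of bounded arity, $\Gamma$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Let $n=|V(G)|$, and name the vertices of $H$ by negative integers. The action set is $A=V(H)\cup\{1,\dots,n+1\}$. Put $\nxt(k)=k+1$ for $0\le k\le n$, and $\nxt(n+1)=1$. Let $U_c(a,a_1,\dots,a_r)$ be $1$ if
\[
\text{(i)}\quad (a,a_1,\dots,a_r)\in E_c(H)
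\qquad\text{or}\qquad
\text{(ii)}\quad a=\nxt\bigl(\max\{0,a_1,\dots,a_r\}\bigr),
\]
and $0$ otherwise. There are at most $n$ tables, each of polynomial size when the arity is bounded.

Thanks to (ii), utility $1$ is always attainable. So the $c$-edges of $B(\Gamma)$ are exactly the tuples satisfying (i) or (ii). In particular, $\red(G)\to H$ implies $\red(G)\to B(\Gamma)$. By Lemma~\ref{lem:easy}, it remains to show that every homomorphism $s$ from $\red(G)$ to $B(\Gamma)$ is a homomorphism to $H$. Observe that a tuple $s(e_v)$ with a positive entry cannot satisfy (i), and so must satisfy (ii).

\emph{Step 1: $s$ does not take the value $n+1$.} If $s(v)=k\ge2$, then by (ii) some neighbor of $v$ has value $k-1$. So if $s$ took the value $n+1$, it would take all of $n+1,n,\dots,1$. But $\red(G)$ has at most $n$ vertices.

\emph{Step 2: $s$ takes no positive value.} Otherwise let $k=s(u)$ be its largest value, so that $1\le k\le n$. Since $\red(G)$ has no sinks, $u$ is a neighbor of some vertex $v$ of $\red(G)$. Then (ii) gives $s(v)=\nxt(k)=k+1$, contradicting the choice of $k$.

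Thus $s$ maps into $V(H)$. No tuple $s(e_v)$ satisfies (ii), which requires a positive first entry, so all of them satisfy (i).
\end{proof}

To apply the lemma, we must get from a reduced hypergraph back to a member of $\C$. We record where to find that member by padding, in the manner of Craig~\cite{Craig}.

\begin{proof}[Proof of $2\Rightarrow3$]
Fix a machine that enumerates $\C$, and let $t(G)$ be the step at which it first finishes printing $G$. For each $G\in\C$ with $\red(G)$ nonempty, let $G^*$ be $\red(G)$ together with $t(G)$ new vertices that lie in no edge. Then $G^*$ is homomorphically equivalent to $\red(G)$. The class $\C^*$ of all the $G^*$ is recursively enumerable and has bounded arity.

Given an instance $(G^*,H)$ of $\HOM(\C^*,-)$, count the vertices of $G^*$ that lie in no edge, run the machine for that many steps to recover $G$, and build the game of Lemma~\ref{lem:hard}. It has a PSNE if and only if $G^*\to H$. Since $\|G\|\le t(G)\le\|G^*\|$, this reduction takes polynomial time and does not increase the parameter. Hence condition~2 makes $\pHOM(\C^*,-)$ fixed-parameter tractable. By Theorem~\ref{thm:grohe}, $\mtw(G^*)=\mtw(\red(G))$ is bounded. The empty reduced hypergraphs have modulo-treewidth $0$, so condition~3 holds.
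\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion and Future Work}

What separates games from general homomorphism problems is that a best response always exists. Lemma~\ref{lem:easy} shows that this makes the deleted vertices irrelevant. Lemma~\ref{lem:hard} shows that it has no other effect: any target $H$ can be extended so that responses always exist, without gaining any homomorphism from $\red(G)$.

When all players have distinct colors, two failure actions are enough \cite[Lemma 19]{JS}. With shared colors no constant number would do. For $q\ge2$, let $G$ be a directed cycle of length $q!$ in a single color, and consider any game on $G$ with at most $q$ actions. A function that selects a best response to each action has a periodic orbit whose length divides $q!$, and repeating this orbit around the cycle gives a PSNE. So when $H$ is a single vertex with no edges, any game as in Lemma~\ref{lem:hard} needs more than $q$ actions. It would be interesting to know how many failure actions are needed in the worst case as a function of $n$.

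\appendix
\section{Proof of Corollary~\ref{cor:gg}}\label{sec:gg}

\begin{proof}
We follow the deduction in~\cite{JS}. Let $d$ bound the in-degrees in $\C$. For a digraph $D$, let $\hyper(D)\in\Sigma$ have one edge $e_v$ for each vertex $v$. This edge lists $v$ and then its neighbors in a fixed order of the vertices, and it has a color of its own. Then $\red(\hyper(D))=\hyper(\red(D))$.

Every game on $\hyper(D)$ is a graphical game on $D$. Conversely, a graphical game on $D$ becomes a game on $\hyper(D)$ once we duplicate actions until all players have equally many. Duplication preserves the existence of a PSNE, and it increases the size only polynomially because $d$ is fixed. So by Theorem~\ref{thm:main}, it suffices to show that every digraph $D$ of in-degree at most $d$ satisfies
\[
\tw(D)\;\le\;\mtw(\hyper(D))\;<\;(d+1)(\tw(D)+1).
\]

For the first inequality, let $f\colon\hyper(D)\to K$ and $g\colon K\to\hyper(D)$ be homomorphisms. Each $e_v$ is the only edge of its color, so $g\circ f$ fixes $e_v$, and hence fixes $v$. Thus $f$ is injective and embeds the undirected version of $D$ in the primal graph of $K$. It follows that $\tw(D)\le\tw(K)$.

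For the second, we use the construction of~\cite{DP}. Take an optimal tree decomposition of $D$, and add to each bag the neighbors of its original members. Each $e_v$ now lies within a bag, and each bag has at most $(d+1)(\tw(D)+1)$ vertices. The bags containing a vertex $u$ are those of its original subtree, together with those of the original subtrees of the vertices $v$ for which $(u,v)$ is an arc. Each of the latter subtrees meets the former, so their union is connected. We therefore have a tree decomposition of the primal graph of $\hyper(D)$, and $\mtw(\hyper(D))\le\tw(\hyper(D))<(d+1)(\tw(D)+1)$.
\end{proof}

\end{document}
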